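\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathtools}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\minimize}{minimize}

\title{\LARGE \bf
A Short Stability Proof for Data-Based Moving Horizon Estimation of Linear Discrete-Time Systems
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short proof of the theorem of Wolff, Lopez, and M\"uller that their data-based moving horizon estimation (MHE) scheme is robustly globally exponentially stable for a small enough prior weight and a long enough horizon. The setting is the original one: a controllable and detectable linear system, noise-free and persistently exciting offline data, a quadratic cost, state constraints met by the true states, and noisy online outputs. The proof consists of one error bound for a single window and one inequality between two weighted maxima. It needs no Lyapunov function and no induction over windows. An example illustrates the resulting tuning condition.
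\end{abstract}

\section{INTRODUCTION}
Controlling or supervising a process usually calls for knowledge of states that no sensor reports. Moving horizon estimation (MHE) reconstructs them by fitting a trajectory to the latest measurements, and it can take known state constraints into account~\cite{Rawlings2017}.

For controllable linear systems, the candidate trajectories need not come from a model. By Willems' fundamental lemma \cite{Willems2005,VanWaarde2020}, they can be assembled from one sufficiently rich experiment. Wolff, Lopez, and M\"uller \cite{Wolff2022} built an MHE scheme on this fact and showed that it enjoys robust global exponential stability (RGES) with respect to online measurement noise. Later work on data-based MHE addresses noisy offline data \cite{Wolff2024}, sample complexity \cite{Duan2026}, and outliers~\cite{Yao2026}, and obtains practical stability or boundedness of the error for other schemes.

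The proof in \cite{Wolff2022} adapts an argument for nonlinear systems from \cite{Mueller2017,Allan2019}. It invokes an incremental output-to-state stability property, bounds the error by a maximum of six terms, derives another bound for the initial phase, and ends with an induction over windows, for which the reader is referred to~\cite{Allan2019}. Two other techniques are available for model-based MHE. In \cite{Hu2021}, stability is inherited from the full information estimator, again by an induction over windows. The Lyapunov analysis in \cite{Schiller2023}, which is the simplest one known to us, uses a discounted cost matched to an incremental Lyapunov function. It iterates a multi-step decrease inequality and then converts the resulting sum into a maximum.

Our contribution is a shorter proof of \cite[Theorem 2]{Wolff2022}, for the same scheme and under the same assumptions. It rests on two observations. First, the error at the end of a window is at most a multiple of a single number, the square root of the cost of the true trajectory. Second, RGES is an inequality between two exponentially weighted maxima, and this inequality follows from the window bound in one step, initial phase included. The tools themselves are classical. The comparison with the true trajectory and the use of a small prior weight are taken from \cite{Wolff2022,Mueller2017,Allan2019}. Output injection is the usual way to bound the state of a detectable linear system by its output, compare \cite{Sontag1997}. Exponential weighting and the small-gain argument come from input/output stability theory, compare~\cite{Desoer1975}.

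Section \ref{sec:preliminaries} fixes the notation and the setting. Section \ref{sec:MHE} recalls the scheme and contains the proof. An example follows in Section \ref{sec:example}, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries and Setup}
\label{sec:preliminaries}
We write $\mathbb{I}_{[a,b]}$ for the integers between $a$ and $b$, $\mathbb{I}_{\geq 0}$ for the nonnegative integers, and $a \oplus b \coloneqq \max(a,b)$. Accordingly, $\bigoplus$ is a maximum over an index range. The Euclidean norm is $|x|$, and $|x|_P \coloneqq \sqrt{x^\top P x}$ for a symmetric positive definite matrix $P$. The column vector obtained by stacking $x(a), \dots, x(b)$ is $x_{[a,b]}$. The Hankel matrix $H_M(x_{[0,N-1]})$ has the columns $x_{[i,i+M-1]}$, $i \in \mathbb{I}_{[0,N-M]}$.

The object of study is the linear time-invariant system
\begin{subequations} \label{system}
\begin{align}
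x(t+1) &= Ax(t) + Bu(t), \\
y(t) &= Cx(t) + Du(t),
\end{align}
\end{subequations}
with $u(t) \in \mathbb{R}^m$, $x(t) \in \mathbb{R}^n$, and $y(t) \in \mathbb{R}^p$.

\begin{definition}
The input $u_{[0,N-1]}$ is called persistently exciting of order $M$ if $H_M(u_{[0,N-1]})$ has full row rank.
\end{definition}

Excitation of some order implies excitation of every lower order. Hence \cite[Theorem 1(ii)]{VanWaarde2020}, applied with $(y,x)$ as the output, gives the fundamental lemma in the following form.

\begin{theorem}
\label{thm:Willems}
(\cite{Willems2005,VanWaarde2020}) Let $(A,B)$ be controllable, and let $(u^d,y^d,x^d)$ be a trajectory of (\ref{system}) of length $N$ whose input is persistently exciting of order $L+n$. For each $M \in \mathbb{I}_{[1,L]}$, the column space of
\begin{equation*}
\mathcal{H}_M \coloneqq \begin{bmatrix}
H_M(u^d_{[0,N-1]}) \\
H_M(y^d_{[0,N-1]}) \\
H_M(x^d_{[0,N-1]})
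\end{bmatrix}
\end{equation*}
is the set of all stacked input/output/state trajectories of (\ref{system}) of length $M$.
\end{theorem}

We adopt the setup of \cite{Wolff2022} throughout. The pair $(A,B)$ is controllable. In an offline phase, a noise-free trajectory $(u^d,y^d,x^d)$ as in Theorem \ref{thm:Willems} is recorded, where $L \geq 2$ is the horizon of the estimator. In the online phase, the system starts from an unknown state $x_0$. The estimator is given an initial guess $\hat{x}_0$, the inputs $u(t)$, and the measurements
\begin{equation*}
\tilde{y}(t) = y(t) + v(t),
\end{equation*}
where $v(t) \in \mathbb{R}^p$ is noise. The online states are known to lie in a set $\mathcal{X} \subseteq \mathbb{R}^n$, which need not be convex or bounded.

\section{Robust Data-Based MHE}
\label{sec:MHE}
We first recall the scheme of \cite{Wolff2022}. At time $t$, the estimation window is $\mathbb{I}_{[s,t]}$ with
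\begin{equation*}
s \coloneqq \max(0,\, t-L+1),
\end{equation*}
and the estimator solves
\begin{subequations} \label{MHE}
\begin{align}
\minimize_{\bar{x},\, \sigma,\, \alpha} \quad & \rho\, |\bar{x}(s) - \hat{x}_s|_P^2 + \sum_{k=s}^{t} |\sigma(k)|_R^2 \label{MHE_cost} \\
\text{s. t.} \quad & \mathcal{H}_{t-s+1}\, \alpha = \begin{bmatrix}
u_{[s,t]} \\
\tilde{y}_{[s,t]} - \sigma_{[s,t]} \\
\bar{x}_{[s,t]}
\end{bmatrix}, \label{MHE_data} \\
& \bar{x}(k) \in \mathcal{X}, \quad k \in \mathbb{I}_{[s,t]}.
\end{align}
\end{subequations}
Here, $\rho > 0$ is the prior weight and $\sigma$ is the fitting error. Let $\hat{x}(\cdot|t)$ and $\hat{\sigma}(\cdot|t)$ belong to an arbitrary minimizer.\footnote{As in \cite{Wolff2022}, the scheme presupposes that a minimizer exists. This holds whenever $\mathcal{X}$ is closed. Indeed, by Theorem \ref{thm:Willems}, $\bar{x}$ and $\sigma$ are affine functions of $\bar{x}(s)$, which then ranges over a nonempty closed set, and the cost is coercive in $\bar{x}(s)$.} The estimate is $\hat{x}(t) \coloneqq \hat{x}(t|t)$ and its error is $e(t) \coloneqq \hat{x}(t) - x(t)$. The prior $\hat{x}_s$ is the initial guess $\hat{x}_0$ if $s=0$, and the earlier estimate $\hat{x}(s)$ if $s \geq 1$. These two cases are the problems stated in \cite{Wolff2022} for $t \leq L-1$ and for $t > L-1$, respectively.

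The two assumptions and the stability notion below are those of \cite{Wolff2022}. The latter goes back to \cite{Knuefer2018}.

\begin{assumption}
\label{ass:detectability}
The pair $(A,C)$ is detectable, i.e., there is a matrix $K$ such that all eigenvalues of $F \coloneqq A - KC$ have modulus less than one.
\end{assumption}

\begin{assumption}
\label{ass:cost}
The weights $P$ and $R$ in (\ref{MHE_cost}) are symmetric and positive definite.
\end{assumption}

\begin{definition}
The estimator is called RGES if there are $c_1, c_2 \geq 1$ and $\lambda_1, \lambda_2 \in (0,1)$ such that
\begin{equation}
|e(t)| \leq c_1 |x_0 - \hat{x}_0| \lambda_1^t \oplus \bigoplus_{\tau=0}^{t} c_2 |v(t-\tau)| \lambda_2^\tau \label{eq:RGES}
\end{equation}
for every trajectory of (\ref{system}) with states in $\mathcal{X}$, every $\hat{x}_0 \in \mathbb{R}^n$, every noise sequence, and every $t \in \mathbb{I}_{\geq 0}$.
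\end{definition}

Fix $K$ as in Assumption \ref{ass:detectability}; it appears in the analysis only. We measure states by $|\cdot|_P$ and outputs by $|\cdot|_R$, and we write $\|\cdot\|$ for the induced matrix norms. Since $\|F^j\|$ decays geometrically, the numbers
\begin{equation*}
g \coloneqq \sum_{j=0}^{\infty} \|F^j K\|, \qquad a_j \coloneqq 2\big(\|F^j\| + g\sqrt{\rho}\,\big),
\end{equation*}
and $a \coloneqq \sup_{j \geq 0} a_j$ are finite. We can now state \cite[Theorem~2]{Wolff2022}, together with an explicit condition on $L$ and $\rho$.

\begin{theorem}
\label{thm:RGES}
\textit{(RGES of MHE)} Consider the setup of Section~\ref{sec:preliminaries} under Assumptions \ref{ass:detectability} and \ref{ass:cost}. There are $T$ and $\rho > 0$ such that scheme (\ref{MHE}) is RGES for every $L \geq T$. More precisely, it is RGES whenever
\begin{equation}
\theta \coloneqq a_{L-1} = 2\big(\|F^{L-1}\| + g\sqrt{\rho}\,\big) < 1, \label{eq:condition}
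\end{equation}
and then any $\lambda \in (0,1)$ with $\lambda^{L-1} > \theta$ can serve as $\lambda_1$ and $\lambda_2$ in (\ref{eq:RGES}).
\end{theorem}

\textbf{Proof:} If $g\sqrt{\rho} \leq 1/4$, then (\ref{eq:condition}) holds for all large $L$, because $F^j \to 0$. So it suffices to prove the second claim.

\emph{Step 1: One window.} By Theorem \ref{thm:Willems}, the true trajectory $\bar{x} = x$, $\sigma = v$ is feasible in (\ref{MHE}). Write its cost as $\rho r^2$ with $r \geq 0$, so that
\begin{equation}
r \leq |x(s) - \hat{x}_s|_P + \sqrt{L/\rho}\; \bigoplus_{k=s}^{t} |v(k)|_R. \label{eq:r}
\end{equation}
The optimal cost is at most $\rho r^2$. Hence the true and the optimal trajectory both start within distance $r$ of $\hat{x}_s$, and both have fitting errors of norm at most $\sqrt{\rho}\, r$ at each time. By Theorem \ref{thm:Willems}, they solve (\ref{system}) with the same input. Their difference $\delta(k) \coloneqq \hat{x}(k|t) - x(k)$ therefore satisfies $C\delta(k) = v(k) - \hat{\sigma}(k|t)$ and, within the window,
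\begin{gather*}
|\delta(s)|_P \leq 2r, \qquad |C\delta(k)|_R \leq 2\sqrt{\rho}\, r, \\
\delta(k+1) = A\delta(k) = F\delta(k) + KC\delta(k).
\end{gather*}
Since $e(t) = \delta(t)$, variation of constants gives
\begin{align}
|e(t)|_P &= \Big| F^{t-s}\delta(s) + \sum_{k=s}^{t-1} F^{t-1-k} K C\delta(k) \Big|_P \nonumber \\
&\leq a_{t-s}\, r. \label{eq:window}
\end{align}

\emph{Step 2: Weighted maxima.} Fix $t_f \in \mathbb{I}_{\geq 0}$ and set
\begin{equation*}
E \coloneqq \bigoplus_{k=0}^{t_f} \frac{|e(k)|_P}{\lambda^{k}}, \quad
W \coloneqq |x_0 - \hat{x}_0|_P \oplus \bigoplus_{k=0}^{t_f} \frac{|v(k)|_R}{\lambda^{k}}.
\end{equation*}
For $t \leq t_f$, insert (\ref{eq:r}) into (\ref{eq:window}) and divide by $\lambda^s$. Since $t-L+1 \leq s \leq k$ for every $k$ in the window,
\begin{equation*}
\lambda^{L-1} \frac{|e(t)|_P}{\lambda^{t}} \leq a_{t-s} \frac{|x(s) - \hat{x}_s|_P}{\lambda^{s}} + a \sqrt{L/\rho}\; W.
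\end{equation*}
If $s = 0$, the first term on the right is at most $aW$. If $s \geq 1$, it is at most $\theta E$, because then $t-s = L-1$ and $\hat{x}_s = \hat{x}(s)$. Maximizing over $t \leq t_f$ yields
\begin{equation}
\lambda^{L-1} E \leq \theta E + a \big(1 + \sqrt{L/\rho}\,\big) W. \label{eq:smallgain}
\end{equation}
As $E$ is finite, we conclude that
\begin{equation*}
|e(t_f)|_P \leq \lambda^{t_f} E \leq c\, \lambda^{t_f} W, \quad c \coloneqq \frac{a\big(1 + \sqrt{L/\rho}\,\big)}{\lambda^{L-1} - \theta}.
\end{equation*}
By the definition of $W$, this is (\ref{eq:RGES}) at the arbitrary time $t_f$, written in the norms $|\cdot|_P$ and $|\cdot|_R$. In Euclidean norms, (\ref{eq:RGES}) holds with
\begin{equation*}
c_1 = c_2 = c\, \sqrt{\frac{\lambda_{\max}(P) \oplus \lambda_{\max}(R)}{\lambda_{\min}(P)}} \geq 1,
\end{equation*}
where $\lambda_{\min}$ and $\lambda_{\max}$ denote the extreme eigenvalues. \hfill $\blacksquare$

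\begin{remark}
Step 1 is a condensed form of the window estimates in \cite{Wolff2022,Mueller2017,Allan2019,Schiller2023}. The identity $A = F + KC$ takes the place of their incremental stability properties and Lyapunov functions, and $r$ is the only quantity that has to be tracked. The main difference lies in Step~2. The proofs of \cite[Theorem 2]{Wolff2022}, \cite[Lemma 2]{Hu2021}, and \cite[Corollary 1]{Schiller2023} divide time into an initial piece and full windows, iterate over the windows, and rearrange the outcome into the form~(\ref{eq:RGES}). Inequality (\ref{eq:smallgain}) replaces these three operations. Note that \cite{Mueller2017,Allan2019,Hu2021,Schiller2023} also cover nonlinear systems and process noise, which Theorem \ref{thm:RGES} does not.
\end{remark}

\begin{remark}
The proof uses just two facts about the point returned by the optimizer: it is feasible, and it costs no more than the true trajectory. This is why the shape of $\mathcal{X}$ and the uniqueness of the minimizer play no role.
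\end{remark}

\begin{remark}
\label{rmk:gain}
As in \cite{Wolff2022}, our noise gain contains a factor $\sqrt{L}$. It enters only in (\ref{eq:r}), where a sum of at most $L$ squares is bounded by $L$ times the largest one. If that sum is kept and $W$ is redefined by
\begin{equation*}
W^2 \coloneqq |x_0 - \hat{x}_0|_P^2 + \sum_{k=0}^{t_f} \lambda^{-2k} |v(k)|_R^2,
\end{equation*}
then (\ref{eq:smallgain}) holds with $\rho^{-1/2}$ in place of $\sqrt{L/\rho}$. For $\theta \leq 1/4$ and $\lambda^{L-1} = 1/2$, this gives $|e(t_f)|_P \leq 4a(1 + \rho^{-1/2}) \lambda^{t_f} W$. The gain in this energy bound is independent of $L$, although the rate $\lambda$ is not.
\end{remark}

\section{Numerical Example}
\label{sec:example}
Condition (\ref{eq:condition}) can be evaluated by hand for the system simulated in \cite{Wolff2022}, namely
\begin{equation*}
A = \begin{bmatrix} \beta & \gamma \\ -\gamma & \beta \end{bmatrix}, \quad
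B = \begin{bmatrix} 0.1 \\ 0.1 \end{bmatrix}, \quad
C = \begin{bmatrix} 1 & 0 \end{bmatrix},
\end{equation*}
with $D = 0$, $\beta = 0.9950$, and $\gamma = 0.0998$. Let $P$ be ten times the identity matrix and $R = 10$, so that the induced norms are the Euclidean ones. We take the deadbeat gain
\begin{equation*}
K = \begin{bmatrix} 2\beta \\ (\beta^2 - \gamma^2)/\gamma \end{bmatrix}, \qquad
F = \begin{bmatrix} -\beta & \gamma \\ -\beta^2/\gamma & \beta \end{bmatrix}.
\end{equation*}
Then $F^2 = 0$, $\|K\| = (\beta^2 + \gamma^2)/\gamma$, and $\|FK\| = (\beta^2 + \gamma^2)^{3/2}/\gamma$. Because $\beta^2 + \gamma^2 < 1$, we get $g < 2/\gamma < 20.1$, and thus $\theta < 40.2\sqrt{\rho}$ for $L \geq 3$.

Given offline data as in Section \ref{sec:preliminaries}, Theorem \ref{thm:RGES} therefore guarantees RGES for all $L \geq 3$ and $0 < \rho \leq 6 \cdot 10^{-4}$. For $L = 5$ and $\rho = 10^{-4}$, we have $\theta < 0.402 < 0.8^4$, so the rate $\lambda = 0.8$ is admissible. The value $\rho = 1$ used in the simulations of \cite{Wolff2022} is not certified by this calculation, as (\ref{eq:condition}) is only a sufficient condition.

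\section{Conclusion}
\label{sec:conclusion}
We gave a two-step proof that the data-based MHE scheme of \cite{Wolff2022} is RGES, under the original assumptions, for a small enough prior weight and a long enough horizon. Apart from the fundamental lemma, the proof uses only elementary linear algebra, and it yields an explicit tuning condition. Evaluating this condition requires bounds on $\|F^{L-1}\|$ and $g$, which we computed from a model in the example. Natural next steps are to obtain such bounds directly from the recorded data and to carry the argument over to noisy offline data as considered in \cite{Wolff2024}.

\end{document}
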